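# Active Automata Learning with Universal Adaptive Distinguishing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive distinguishing sequences (ADSs) were brought into active automata learning to save resets. Yet the worst-case bound for a Mealy machine with $n$ states and $k$ inputs has remained of order $kn^2$. This paper shows that a saving can be guaranteed by restricting *convergence*, which occurs when two states have the same successor and the same output for some input.

All minimal convergence-free machines of bounded size share a single ADS of polynomial depth. Given a bound on its size, such a machine can be learned exactly in expected polynomial time, with at most one reset per transition and no equivalence queries. The number of resets is optimal up to a factor $k/(k-1)$. An arbitrary machine can be learned in deterministic polynomial time without equivalence queries, given a size bound and words that separate just its converging pairs. In contrast, the mere existence of an ADS does not help. For $k \ge \log n$, learners with $n$ equivalence queries need $\Omega(kn^2)$ resets on machines that have one.

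# 1 Introduction

An active learner infers a model of a black-box system from two sources [Ang87]. It experiments with the system, and it submits hypotheses to an equivalence oracle, which returns counterexamples. Both can be expensive. Each experiment starts with a reset, which may mean restarting a device. The oracle has to be replaced by testing, and complete test suites grow exponentially with the number of undiscovered states [Vas73, Cho78].

## 1.1 Statement of the Problem

Most resets are spent on finding the targets of the $kn$ transitions, each of which may take about $n$ experiments. An ADS identifies a state in a single experiment. Frohme's ADT learner [Fro19] therefore computes ADSs from its hypotheses and inserts them into its discrimination tree.

This saves resets in benchmarks. However, the bound obtained in [Fro19, Theorems 4–7] stays at $O(kn^2+n\log m)$ resets for counterexamples of length $m$, even if every replacement succeeds. The difficulty is circular: an ADS is computed from a model, and the model is not known until learning has ended. Can a learner nevertheless get by with one reset per transition?

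## 1.2 Scope of This Paper

Let $N \ge n$ be a known bound on the number of states. The results are as follows.

1. **An ADS can be executed without a model.** One decision tree of polynomial depth is an ADS for every minimal convergence-free machine with at most $N$ states. A preset sequence with this property needs exponential length (Theorem 2).
2. **One reset per transition suffices.** These machines can be learned without error and without equivalence queries, in expected polynomial time and with at most $kt$ resets. Here $t<n$ is the number of transient states (Theorem 3). In the worst case $(k-1)t$ resets are necessary (Theorem 5).
3. **In any machine, only converging pairs call for a teacher.** A set of words that separates these pairs replaces the equivalence oracle at polynomial cost. For strongly connected machines it replaces the reset as well (Theorem 4).
4. **Having an ADS is not enough.** On machines with an ADS, learners with $n$ equivalence queries need $\Omega\big(kn^2/(1+\frac{\log n}{k})\big)$ resets for $16\le k\le n$. This holds with unlimited time, unlimited symbols and arbitrary hypotheses (Theorem 6).

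The results are theoretical. The polynomials have high degree and have not been optimized.

## 1.3 Outline

**Section 2** fixes notation and discusses earlier work. **Section 3** constructs a test that certifies the current state of a system. **Section 4** turns this test into a universal ADS. **Section 5** presents the learners, **Section 6** proves the lower bounds, and **Section 7** concludes.

# 2 Preliminaries and Related Work

## 2.1 Running Example

A *lock with a display* has a secret word $z$ of length $\kappa$, a position $j\in\{0,\dots,\kappa\}$ and a hidden bit $b$.

- In a position $j<\kappa$, every input produces the output $j$ and preserves $b$. The input $z_{j+1}$ advances the position. All other inputs return to position $0$.
- In position $\kappa$, every input produces the output $\kappa+b$, returns to position $0$ and flips $b$.

Uniformly random inputs take exponentially long to reveal the bit. An adaptive experiment can read the display and find the secret symbol by symbol.

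## 2.2 Formal Definitions

A Mealy machine $\mathcal M=\langle S,s_0,I,O,\delta,\lambda\rangle$ is finite, deterministic and complete, with $k=|I|\ge2$. The functions $\delta$ and $\lambda$ are extended to words, and $\lambda(s,w)$ is the *response* of $s$ to $w$. A state $s$ *has the trace* $\langle w,y\rangle$ if $\lambda(s,w)=y$.

A word *separates* two states if their responses differ. States, possibly of different machines, are *equivalent* ($\equiv$) if no word separates them. A machine is *minimal* if distinct states are inequivalent. Learning targets are minimal and have $n$ states, all reachable.

A *bottom component* is a strongly connected component that no transition leaves. States outside the bottom components are *transient*.

An *ADS* is a decision tree whose inner nodes carry inputs and whose edges carry outputs, such that its execution leads every state to a leaf and different states to different leaves.

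**Definition 1 (Convergence).** Distinct states $s,s'$ *converge* if $\delta(s,a)=\delta(s',a)$ and $\lambda(s,a)=\lambda(s',a)$ for some $a\in I$. A machine without such a pair is *convergence-free*. A finite non-empty set $W\subseteq I^*$ *resolves* a machine if every converging pair is separated by a word of $W$. Its size is $\|W\|=\sum_{w\in W}(|w|+1)$.

Machines in which every input permutes the states are convergence-free. So is the running example, although it sends many states to the same successor. Any machine becomes convergence-free if its outputs also number the transitions that enter each state.

**Lemma 1 (Cancellation).** *In a convergence-free machine, $\delta(s,w)=\delta(s',w)$ and $\lambda(s,w)=\lambda(s',w)$ imply $s=s'$.*

*Proof.* Otherwise the last pair of distinct states along the two runs converges. ∎

**Definition 2 (Enriched machine).** The machine $\mathcal M^W$ has the states and transitions of $\mathcal M$ and the outputs
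$$\lambda^W(s,a)=\big(\lambda(s,a),\ (\lambda(s,w))_{w\in W}\big).$$

If $W$ resolves $\mathcal M$, then $\mathcal M^W$ is convergence-free. If $\mathcal M$ is minimal, so is $\mathcal M^W$.

## 2.3 Active Automata Learning

The system starts in $s_0$ and is accessed as in [Fro19]. A *symbol query* applies one input and returns its output. A *reset* returns to $s_0$. A *membership query* is a reset followed by a fixed word. An *equivalence query* confirms a hypothesis or returns a word on which it is wrong, with the correct response. Running time includes symbol queries, and symbols of $I$ and $O$ are handled at unit cost.

The constructions use a standard deterministic learner $\mathcal A$ as a subroutine, for example the base algorithm of [Fro19]. Only the following facts are needed. On a target with at most $N$ states and with counterexamples of length at most $\ell$, it poses at most $N$ equivalence queries, each with at most $N$ states. It runs in time polynomial in $N,k,\ell$ and stops only after a hypothesis is confirmed.

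The bound $O(kn^2+n\log m)$ goes back to Rivest and Schapire [RS93]. It is also the bound for TTT [Isb15] and for $L^\#$ [VGRW22], which can use ADSs as well. Lower bounds for unrestricted targets are studied in [BDGW97, Isb15, KGV23].

Without counterexamples, Moore's combination locks [Moo56] force exponential time in general. The closest positive results are the following.

- Rivest and Schapire [RS93] learn permutation automata without a teacher or resets. For other automata, their reset-free learner needs counterexamples. Section 4 builds on that learner.
- $L^\#_h$ [KGV23] needs no equivalence queries if *all* pairs of states are separated within $h$ steps. Given a size bound, Theorem 4 requires this only of converging pairs.
- Vaandrager and Melse [VM25] give complete test suites for many extra states, provided that these lie close to known access sequences. No such proximity is assumed here.

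## 2.4 Distinguishing and Traversal Sequences

Lee and Yannakakis [LY94] compute an ADS of a *known* machine in polynomial time if one exists. Transitions that take part in no convergence are called invertible in the testing literature, where they are used to extend identifying sequences backwards [Hie96]. Lemma 1 is that observation.

The following result removes the error probability from the main test.

**Theorem 1 (Universal traversal sequences, Reingold, Trevisan and Vadhan [RTV06]).** *Given $N$ and $d$, one can compute, in deterministic time polynomial in $N$ and $d$, a sequence $i_1,i_2,\dots$ over $\{1,\dots,d\}$ with the following property. For all permutations $\pi_1,\dots,\pi_d$ of a set of at most $N$ points and every point $x$, the walk $x,\pi_{i_1}(x),\pi_{i_2}(\pi_{i_1}(x)),\dots$ visits the whole orbit of $x$.*

In their terminology, an orbit is a connected, consistently labelled regular digraph. Concatenating the sequences for all sizes up to $N$ gives the stated form.

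# 3 Certifying the Current State

Throughout this section, $\mathcal M$ has at most $N$ states and need not be minimal. Let $\mathcal C$ be a known strongly connected machine with at most $N$ states, and let $r$ be a state of $\mathcal C$. The machine $\mathcal C$ may have converging states. This matters because hypotheses need not inherit convergence-freeness from the target.

**Definition 3 (Certificate).** A word $c$ with $\delta_{\mathcal C}(r,c)=r$ is a *certificate for $(\mathcal C,r)$ on $\mathcal M$* if every state $s$ of $\mathcal M$ satisfies
$$\lambda(s,c)=\lambda_{\mathcal C}(r,c)\ \Longrightarrow\ \delta(s,c)\equiv r .$$

## 3.1 Loops and Orbits

For each state $q$ of $\mathcal C$, choose a shortest word $u_q$ from $r$ to $q$. Choose words $v_q$ from $q$ to $r$ along a shortest-path tree. Thus $u_r=v_r=\varepsilon$, and for $q\ne r$ there is an input $a$ with $v_q=a\,v_{\delta_{\mathcal C}(q,a)}$. The *loops* are the $d\le kN$ words
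$$g_{q,a}=u_q\,a\,v_{\delta_{\mathcal C}(q,a)} .$$
Each leads from $r$ to $r$ and is shorter than $2N$. For $q\neq r$, the word $u_qv_q$ is one of them.

A state $x$ of $\mathcal M$ *passes* a loop $g$ if $\lambda(x,g)=\lambda_{\mathcal C}(r,g)$. If $\mathcal M$ is convergence-free, then Lemma 1 makes $x\mapsto\delta(x,g)$ injective on the states that pass $g$. Extend this map arbitrarily to a permutation $\pi_g$ of $S$. Completing partial injections in this way is a standard device for reversible automata [Pin92]. The permutations are used only in the analysis.

**Lemma 2 (Passing orbits).** *Let $\mathcal M$ be convergence-free, and let $X$ be an orbit of the permutations $\pi_g$. If every state of $X$ passes every loop, then every state of $X$ is equivalent to $r$. Moreover, every transition reachable from $X$ is taken by some loop started in $X$.*

*Proof.* Put $X_q=\delta(X,u_q)$. First observe:

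$(*)$ Every state of $X_q$ responds to $v_q$ as $q$ does, and $\delta(X_q,v_q)=X$.

This is trivial for $q=r$. Otherwise $g=u_qv_q$ is a loop that all states of $X$ pass, and $\delta(X,g)=\pi_g(X)=X$.

Now take $x\in X$, $y=\delta(x,u_q)$ and $a\in I$. Put $y'=\delta(y,a)$ and $q'=\delta_{\mathcal C}(q,a)$. Since $x$ passes $g_{q,a}$,
$$\lambda(y,a)=\lambda_{\mathcal C}(q,a),\qquad \lambda(y',v_{q'})=\lambda_{\mathcal C}(q',v_{q'}),\qquad \delta(y',v_{q'})\in X .$$
By $(*)$, some state of $X_{q'}$ has the same response to $v_{q'}$ as $y'$ and ends in the same state. By Lemma 1 that state is $y'$. Hence $y'\in X_{q'}$.

The relation $\{(y,q): y\in X_q\}$ therefore preserves outputs and successors, so related states are equivalent. Every state reachable from $X$ lies in some $X_q$, and the loops $g_{q,a}$ take its transitions. ∎

## 3.2 Deterministic Certificates

**Lemma 3 (Certificates without convergence).** *From $\mathcal C$, $r$ and $N$, one can compute in polynomial time a word $c$ that is a certificate on every convergence-free machine with at most $N$ states. If a state $s$ of such a machine responds to $c$ as $r$ does, then this run takes every transition reachable from $s$.*

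*Proof.* Apply Theorem 1 with $2N$ points and $d$ permutations. Replace each index by the corresponding loop to obtain $c$. Let $X$ be the orbit of $s$.

The permutation walk from $s$ uses every pair $(x,g)$ with $x\in X$, meaning that it applies $\pi_g$ at $x$. To see this, lift the permutations to $X\times\{0,1\}$, flipping the bit exactly when $(x,g)$ is used. The lifts are permutations, and the orbit of $(s,0)$ contains a point with bit $1$. The lifted walk visits that point, so it uses $(x,g)$.

Suppose that $s$ responds to $c$ as $r$ does. Then each loop in $c$ is passed, and by induction the run of $\mathcal M$ follows the permutation walk. Thus every state of $X$ passes every loop, and the run ends in $X$. Both claims follow from Lemma 2. ∎

## 3.3 Randomized Certificates

In a machine with convergence, the outputs of $\mathcal M^W$ cannot all be observed in one run. It is enough to sample them.

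**Lemma 4 (Certificates with convergence).** *From $\mathcal C,r,N,W$ and $0<\eta<1$, one can sample a word $c$ in time polynomial in $N,k,\|W\|,\log(1/\eta)$ with the following property. For every $\mathcal M$ with at most $N$ states that is resolved by $W$, the word is a certificate on $\mathcal M$ with probability at least $1-\eta$.*

*Proof.* Put $J=2dN^2$. A *trial* draws, independently and uniformly, loops $g_1,\dots,g_J$, an index $j\in\{1,\dots,J\}$, a number $i\in\{0,\dots,2N-1\}$ and a word $w\in W$. Let $p$ be the prefix of $g_j$ of length $\min(i,|g_j|)$, and let $q=\delta_{\mathcal C}(r,pw)$. The trial is the word
$$g_1\cdots g_{j-1}\,p\,w\,v_q ,$$
which leads from $r$ to $r$.

*Hitting time:* Consider the random walk of $d$ permutations on an orbit $X$ with $|X|\le N$. The successively used pairs $(x,g)$ form an irreducible Markov chain with uniform stationary distribution. Its mean return times are $d|X|\le dN$. Hence a walk started at $\pi_g(x)$ uses $(x,g)$, and in particular visits $x$, within $dN$ expected steps.

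For any $s\in X$, retrace a path of fewer than $N$ edges from $\pi_g(x)$ to $s$ backwards, applying this bound to each edge. It follows that the walk from $s$ reaches $\pi_g(x)$ and then uses $(x,g)$ within $dN^2$ expected steps. By Markov's inequality, it uses $(x,g)$ within $J$ steps with probability at least $1/2$.

*One trial:* Let $s\not\equiv r$. Apply Lemma 2 to $\mathcal M^W$ and $\mathcal C^W$: some state in the orbit of $s$ fails some loop. With probability at least $1/2$, there is thus a first index $\tau\le J$ at which the current state fails $g_\tau$ in the enriched sense. Up to that point, the permutation walk agrees with the run of $\mathcal M$.

Either the ordinary responses to $g_\tau$ differ, or some word of $W$ separates the two states reached after some prefix of $g_\tau$. In both cases, $j=\tau$ and at least one choice of $(i,w)$ expose a difference. The trial therefore separates $s$ from $r$ with probability at least $\gamma=1/(4JN|W|)$.

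*Repetition:* Let $c$ consist of $\lceil\gamma^{-1}\ln(N/\eta)\rceil$ independent trials, and fix $s$. If $\delta(s,c)\not\equiv r$, then no trial started in a state equivalent to $r$. The probability that this happens while all responses agree is at most $\eta/N$. A union bound over $s$ completes the proof. ∎

# 4 A Universal Adaptive Distinguishing Sequence

A certificate confirms a correct guess. This section finds a correct guess within a single run.

Following [RS93], the procedure keeps a tentative homing word $h$ and runs a separate copy of $\mathcal A$ for each response to $h$. As in hW-inference [GBSO20], it extends $h$ when two observations contradict each other. The new ingredient is that certificates take the place of the teacher.

## 4.1 The Homing Procedure

The *probe* of a hypothesis $\mathcal H$ is a word $uc$. Here $u$ is a shortest word leading $\mathcal H$ to a state $r$ of a bottom component $\mathcal C$, and $c$ is constructed for $(\mathcal C,r)$ by Lemma 3 or Lemma 4. Unless stated otherwise, Lemma 3 is used.

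Let $\ell$ bound the length of probes. Let $P\ge\ell$ be a polynomial bound on the running time of $\mathcal A$, and hence on the number and length of its queries, for counterexamples of length at most $\ell$. A copy of $\mathcal A$ is *stuck* once it exceeds $P$ steps or $N$ equivalence queries, proposes more than $N$ states, fails or stops.

**Algorithm 1 (HOME).** Set $h=\varepsilon$ and repeat the following *round*.

1. Apply $h$ and let $\sigma$ be the response. If there is no copy $\mathcal A_\sigma$, create one with an empty log.
2. Advance $\mathcal A_\sigma$ until it poses its next query or is stuck. Then do one of the following.
   - **(a)** For a membership query $w$, apply $w$ without a reset. Log the trace and give the response to the copy.
   - **(b)** For an equivalence query $\mathcal H$, apply its probe. If the response agrees with $\mathcal H$, **return** $(\mathcal C,r)$. Otherwise log the trace and give it to the copy as a counterexample.
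   - **(c)** If the copy is stuck, draw a uniformly random entry $\langle w,y\rangle$ of its log and apply $w$. If the response is not $y$, set $h\gets hw$ and discard all copies and logs.

A *phase* is a maximal sequence of rounds with the same $h$.

## 4.2 Termination & Correctness

**Lemma 5 (Homing without a model).** *Start HOME in any state of any machine $\mathcal M$ with at most $N$ states.*

1. *It terminates with probability one, after at most $N^2P+NP$ expected rounds of at most $NP$ symbols each. It applies at most $N^3$ probes.*
2. *Suppose it returns $(\mathcal C,r)$ and the word $c$ in its last probe is a certificate on $\mathcal M$. If $\langle w,y\rangle$ is the trace of the whole call, then every state $s$ with this trace satisfies $\delta(s,w)\equiv r$.*

*Proof.* *Phases:* When $h$ is extended by $w$, two states have been observed with equal responses to $h$ and different responses to $hw$. So the number of distinct responses that the states of $\mathcal M$ give to $h$ increases. There are therefore at most $N$ phases, and $|h|\le(N-1)P$.

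Each phase has at most $N$ copies. This gives at most $N^2P$ rounds of types (a) and (b), and at most $N^3$ probes.

*Progress:* Suppose that a single state $x$ has all traces in the log of a copy. Then the copy has received correct answers and genuine counterexamples for $\mathcal M$ started in $x$, so it is not stuck.

Consequently, in a round of type (c), the state reached after $h$ disagrees with at least one log entry. This state is determined before the entry is drawn. Whatever the history, the round ends the phase with probability at least $1/P$. The expected number of such rounds is at most $NP$.

*Correctness:* The trace ends with $\langle c,\lambda_{\mathcal C}(r,c)\rangle$, so Definition 3 applies. ∎

Strong connectivity of $\mathcal M$ was not used. The procedure never needs to return to a particular copy.

**Theorem 2 (Universal ADS).** *For all $N$, $I$ and $O$, there is a decision tree of depth polynomial in $N,k,\log|O|$ that is an ADS for every minimal convergence-free machine over $I,O$ with at most $N$ states. If $N\ge4$ and $|O|\ge N/2+1$, a single word that separates all pairs of states in all these machines has length at least $k^{\lfloor N/2\rfloor-1}$.*

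*Proof.* *Adaptive:* For a fixed machine and start state, the probability that some phase has more than $Pj$ rounds of type (c) is at most $Ne^{-j}$. Up to renaming states, there are at most $N^2(N|O|)^{kN}$ such pairs. For some $j=O(kN\log(N|O|))$, one sequence of random choices therefore avoids this event for all pairs. With these choices fixed, HOME is a decision tree of polynomial depth.

Suppose two states of one machine reach the same leaf. By Lemmas 3 and 5 they end in equivalent states, which are equal by minimality. By Lemma 1 the two states are equal.

*Preset:* Put $\kappa=\lfloor N/2\rfloor-1$. A word shorter than $k^\kappa$ misses some factor $z\in I^\kappa$. The running example with secret $z$ is minimal and convergence-free. From position $0$, the word never reaches position $\kappa$, so it does not separate the two values of the bit. ∎

In a convergence-free machine, any word followed by an ADS is again an ADS. Conversely, an input on which two states converge cannot begin an ADS. The minimal convergence-free machines are thus exactly those in which *every* word can be continued to an ADS.

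The procedure also applies outside automata learning. An agent in an anonymous directed graph needs exponential time to explore it if it sees only the local numbers of outgoing edges. Bender et al. [BFR+02] obtain polynomial time by giving it a pebble. Local numbers of incoming edges suffice as well, although the agent cannot move backwards.

**Corollary 1 (Exploration without pebbles).** *Consider a strongly connected digraph with at most $N$ vertices and out-degree at most $k$, in which every vertex numbers its outgoing edges and its incoming edges. An agent knows $N$ and $k$ and sees the number of the edge by which it arrives. It can then traverse all edges and stop, without error and in expected polynomial time.*

*Proof.* Let input $a$ follow outgoing edge $a$ and output its incoming number. If there is no such edge, the agent stays and the output is a special symbol. This machine is convergence-free. By Lemma 3, the last probe of HOME takes all its transitions. ∎

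# 5 Learning without Equivalence Queries

## 5.1 One Reset per Transition

The learner maintains an adaptive discrimination tree in the sense of [Fro19]. The tree starts empty, never contains a reset node and never has a subtree replaced. Each leaf $f$ stores an access sequence $\alpha_f$ and a machine $\mathcal C_f$. Write $\langle w_f,y_f\rangle$ for the trace from the root to $f$, and $s_f=\delta(s_0,\alpha_f)$.

**Algorithm 2 (SIFT($\alpha$)).** The system is in state $\delta(s_0,\alpha)$.

1. Execute the tree. If a leaf is reached, return it.
2. Otherwise the tree is empty or an observed output has no edge. Call HOME from the current state, obtaining $(\mathcal C,r)$.
3. Add the missing edge, if any, followed by the trace of this call. End the path in a new leaf $f$ with $\alpha_f=\alpha$ and $\mathcal C_f=\mathcal C$. Return $f$.

**Algorithm 3 (LEARN).** The leaves are the states of the result, and SIFT($\varepsilon$) is its initial state. For every leaf $f$, including those created later, and every input $a$:

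1. Reset and apply $\alpha_f$.
2. Apply $a$ and record the output of the transition $\langle f,a\rangle$.
3. Set the target of this transition to SIFT($\alpha_fa$).

There is one exception. If a state $q$ of $\mathcal C_f$ has the trace $\langle w_f,y_f\rangle$, skip step 1 and carry out steps 2 and 3 on a simulation of $\mathcal C_f$ started in $q$.

**Theorem 3 (Learning with one reset per transition).** *Let the target be convergence-free, with $n\le N$ states of which $t$ are transient. LEARN runs in expected time polynomial in $N$ and $k$, and its result is always isomorphic to the target. It uses no equivalence queries and at most $kt$ resets.*

*Proof.* *Invariant:* For every leaf $f$, the state $s_f$ is the only state of the target with the trace $\langle w_f,y_f\rangle$.

The state $s_f$ has this trace by construction. The trace ends with a call of HOME that returned some $(\mathcal C_f,r)$. By Lemmas 3 and 5 and minimality, all states with this trace end in the same state. By Lemma 1 there is only one. Later insertions do not change the path to $f$.

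*Simulation:* We have $r\equiv\delta(s_f,w_f)$, and $\mathcal C_f$ is strongly connected. So every state of $\mathcal C_f$ is equivalent to a state of the target. If $q$ has the trace $\langle w_f,y_f\rangle$, the invariant gives $q\equiv s_f$. The simulation then yields the same outputs as the system would. By induction on the order of creation, the invariant also holds for leaves created in simulations.

*Correctness:* If SIFT($\alpha$) returns $f$, then $\delta(s_0,\alpha)=s_f$. Each state follows only one path in the tree, so $f\mapsto s_f$ is injective. This map preserves the initial state, outputs and successors. As all target states are reachable, it is an isomorphism.

*Resets:* If $s_f$ lies in a bottom component, it is reachable from $\delta(s_f,w_f)$. It is then equivalent to a state of $\mathcal C_f$, and the exception applies. Only transient states cause resets, at most $k$ each.

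*Time:* HOME is called $n$ times, so the tree has polynomial expected size. There are $kn+1$ sifts, and access sequences are shorter than $n$. ∎

The argument extends to targets that are convergence-free and minimal only when restricted to a known subalphabet. Run HOME over that subalphabet and omit the exception. This costs $kn$ resets, however the other inputs behave.

**Corollary 2 (Unknown size).** *Without a size bound, convergence-free targets can be learned in expected polynomial time, with $O(kn)$ resets and $\log_2n+O(1)$ equivalence queries in expectation. Counterexamples are not needed.*

*Proof.* Let $B(N)$ be the bound on the expected time in Theorem 3. For $N=2,4,8,\dots$, reset and run LEARN. Abort if it fails or exceeds $kN$ resets or $N\cdot B(N)$ steps. Otherwise submit its result.

An attempt with $N\ge n$ succeeds with probability at least $1-1/N$. If $N_0$ is the first such value, the attempt for $2^jN_0$ is started with probability at most $2^{-j(j+1)/2}$. Summing the costs gives the claim. ∎

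## 5.2 Arbitrary Machines

**Theorem 4 (Only converging pairs need separating words).** *Let a bound $N\ge n$ and a set $W$ that resolves the target be given.*

1. *The target can be learned from membership queries alone, in deterministic time polynomial in $N,k,\|W\|$.*
2. *If the target is strongly connected, its transition structure and current state can be learned with probability at least $1-\eta$, without resets or equivalence queries. The expected time is polynomial in $N,k,\|W\|,\log(1/\eta)$.*

*Proof.* *With resets:* The machine $\mathcal M^W$ is minimal and convergence-free. Each of its outputs can be computed by $|W|+1$ membership queries to $\mathcal M$. Run LEARN on $\mathcal M^W$, omitting the exception and replacing each call of HOME as follows.

Let $\beta$ be a word that leads to the current state. Run a single copy of $\mathcal A$. Answer its queries as in cases (a) and (b), but precede each one by a reset and $\beta$. All answers refer to the same state, so the copy is never stuck and one of its at most $N$ probes agrees.

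Append only the trace of this probe to the tree. It ends with a certificate, so the invariant in the proof of Theorem 3 holds. All steps are deterministic and take polynomial time. Finally, remove the additional outputs from the result.

*Without resets:* Run HOME on $\mathcal M$, drawing each certificate afresh by Lemma 4 with error $\eta/N^3$. With probability at least $1-\eta$, all drawn words are certificates. By Lemma 5 the current state is then equivalent to the returned state $r$. Since $\mathcal M$ is minimal and strongly connected, minimizing $\mathcal C$ yields $\mathcal M$. ∎

In particular, if the converging pairs are separated within $\Delta$ steps, then $W=I^\Delta$ gives time $(Nk^{\Delta+1})^{O(1)}$. The other pairs may need separating words of any length.

Part 1 also yields conformance tests. Consider the minimal machines with at most $N$ states that are resolved by $W$, and a specification among them. The queries that the learner poses on this specification form a complete test suite for the class: a machine that passes them causes the same execution and hence the same result. The suite has size polynomial in $N,k,\|W\|$, however many extra states are allowed.

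# 6 Lower Bounds

## 6.1 Convergence-Free Machines

**Theorem 5 (Near-optimality of LEARN).** *For every $t\ge1$, an error-free learner without equivalence queries needs $(k-1)t$ resets on some convergence-free target with $t$ transient states.*

*Proof.* Take states $p_1,\dots,p_t$, starting in $p_1$, and a sink with output $0$. One fixed input leads from $p_i$ to $p_{i+1}$ with output $(i,0)$, for $i<t$. Every other transition from $p_i$ enters the sink with output $(i,b)$, where each transition has its own bit $b$.

Outputs identify states, so these machines are minimal and convergence-free. All $(k-1)t+1$ bits must be observed, and each run shows at most one. ∎

## 6.2 Machines with an Adaptive Distinguishing Sequence

Theorem 3 concerns machines in which every word can be continued to an ADS. The next result shows that one ADS is not a sufficient substitute.

**Theorem 6 (An ADS alone does not save resets).** *Let $n$ be sufficiently large and $16\le k\le n$. Consider a randomized learner for targets that have an ADS, at most $n$ states, $k$ inputs and two outputs. Suppose that it uses at most $kn/16$ equivalence queries and at most $R$ resets, and succeeds with probability at least $1/2$ for every such target and every correct oracle. Then*
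$$R=\Omega\!\left(\frac{kn^2}{1+(\log n)/k}\right).$$
*There is no restriction on time, symbol queries or hypotheses.*

*Proof.* The construction has many transitions whose targets must be tried one at a time, in the style of the adversary arguments of [BDGW97, Isb15]. It adds an ADS that the learner cannot find.

*Parameters:* Put
$$\Lambda=\lceil3\log_2n\rceil,\quad \rho=\min(\lfloor k/8\rfloor,\Lambda),\quad T=\lceil\Lambda/\rho\rceil,\quad L=\rho T,\quad \nu=\lfloor n/(3T)\rfloor .$$
Then $\Lambda\le L\le2\Lambda$ and $T=O(1+(\log n)/k)$.

The inputs are *tick*, *turn*, *test*, *enter*, the $2\rho$ inputs $\mathit{key}_{j,b}$ with $1\le j\le\rho$ and $b\in\{0,1\}$, and a set $F$ of $k-4-2\rho\ge k/2$ further inputs. A *slot* is an element of $\mathbb Z_\nu\times\{0,\dots,T-1\}\times F$. The number of slots is $D\ge(1-o(1))kn/6$.

*Machines:* Let $f$ map slots to $\mathbb Z_\nu$, and let $z\in\{0,1\}^L$. The states of $\mathcal M_{f,z}$ are pairs $(x,\tau)$, where $\tau\in\{0,\dots,T-1\}$ is a counter and
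$$x\in\{p_i,q_i: i\in\mathbb Z_\nu\}\cup\{l_0,\dots,l_L\}\cup\{\bot\}.$$
The initial state is $(p_0,0)$. Components not mentioned in the table remain unchanged.

| Input | Effect | Output is 1 iff |
|---|---|---|
| *tick* | $\tau\mapsto\tau+1\bmod T$ | $\tau=T-1$ |
| *turn* | $p_i\mapsto p_{i-1}$, $q_i\mapsto q_{i-1}$ | $x\in\{p_0,l_L\}$ |
| *test* | $x\mapsto\bot$ | $x=q_0$ |
| *enter* | $q_0\mapsto l_0$, every $l_i\mapsto\bot$ | never |
| $\mathit{key}_{j,b}$, with index $i=\tau\rho+j$ | if $b=z_i$, swap $l_{i-1}$ and $l_i$; otherwise send $l_0,\dots,l_L$ to $\bot$ | never |
| $a\in F$ | $p_i\mapsto q_{f(i,\tau,a)}$, every other $x\mapsto\bot$ | never |

For large $n$ there are $(2\nu+L+2)T\le n$ states, and all are reachable.

*Existence of an ADS:* Let $K$ consist of the correct keys for the indices $1,\dots,L$ in order, with a *tick* after every $\rho$ keys. Started with $\tau=0$, it restores $\tau=0$, sends $l_0$ to $l_L$, sends $l_i$ to $l_{i-1}$ for $i\geq 1$, and fixes all other values of $x$. The following experiment is an ADS.

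1. Apply *tick* until the output is 1. This identifies the counter and sets it to 0.
2. Apply $\mathit{turn}^\nu$. This identifies each $p_i$, which outputs a single 1 at step $i+1$, and $l_L$, which outputs only 1s.
3. Apply $(K\,\mathit{turn})^L$. For $i<L$, the state $l_i$ first outputs 1 on *turn* in repetition $i+1$. The states $q_i$ and $\bot$ never do.
4. Apply $(\mathit{enter}\,K\,\mathit{turn})^\nu$. A state that is at $q_i$ when this step begins first outputs 1 on *turn* in repetition $i+1$. The state $\bot$ never does.

The first three steps rotate the $q_i$ by a known amount, so every initial state is identified. In particular, $\mathcal M_{f,z}$ is minimal.

*Oracle:* For a slot $e=(i,\tau,a)$ and $0\le j<\nu$, a *check* is a word that reaches $(p_i,\tau)$ by a fixed sequence of *turn* and *tick* and continues with $a\,\mathit{turn}^j\,\mathit{test}$. Its last output is 1 iff $f(e)=j$. Its other outputs do not depend on $f$ or $z$.

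The oracle scans the checks slot by slot in a fixed order and returns the first one on which the hypothesis errs. If there is none, it answers in any correct way, and the learner is said to *win*. Count the final result as one more hypothesis. Success then implies a win within $E\le kn/16+1$ hypotheses.

Choose $f$ and $z$ uniformly and independently, and suppose $R+1\le kn^2/(1000T)$. It suffices to show that the probability of winning is below $1/2$ for every fixed choice of the learner's coins.

*The secret stays hidden:* Let $\mathcal M_f$ be the machine in which *enter* sends $q_0$ to $\bot$ instead. Its behavior does not depend on $z$. It agrees with $\mathcal M_{f,z}$ on all checks and on every run that does not reach $l_L$.

For fixed $f$, an input sequence reaches $l_L$ for at most one $z$. Indeed, the lock is entered at most once, at a time independent of $z$, and the counter is independent of $z$ as well. The segment from entry to $l_L$ contains a key of every index and no wrong key. If two secrets succeeded, the shorter of their segments would determine both.

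Now run the learner on $\mathcal M_f$, stopping when it wins or exceeds its budgets. Its at most $R+1$ runs are independent of $z$. The interaction with $\mathcal M_{f,z}$ is therefore identical, except with probability at most $(R+1)2^{-L}\le1/1000$.

*Counting:* A run on $\mathcal M_f$ passes through at most one slot $e$. Only the output of the first subsequent *test* can depend on $f$. It can be 1 only if $f(e)$ equals the number $j$ of intervening *turn* inputs modulo $\nu$. Each run can thus be simulated with one question "$f(e)=j$?".

Disclose $f(e)$ to the learner when a question about $e$ is answered positively, when at least $\nu/2$ questions about $e$ have been asked, or when the oracle scans $e$. Given all answers and disclosures, the undisclosed values are independent. Each is uniform on more than $\nu/2$ candidates.

- Positive answers disclose at most $2(R+1)/\nu$ slots in expectation.
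- The limit on questions discloses at most $2(R+1)/\nu$ slots.
- A hypothesis is correct on all checks of $e$ for at most one value of $f(e)$. Each newly disclosed slot thus ends a scan with probability at least $1-2/\nu$. A scan discloses at most $1/(1-2/\nu)$ slots in expectation.

A win discloses all $D$ slots. By Markov's inequality, the probability of winning on $\mathcal M_{f,z}$ is at most
$$\frac{4(R+1)}{\nu D}+\frac{E}{(1-2/\nu)D}+\frac1{1000}\ \le\ 0.072+0.375+0.001+o(1)\ <\ \frac12 .$$
Hence $R+1>kn^2/(1000T)$. ∎

Since $kn/16\ge n$, the theorem covers the ADT learner with any replacement heuristic that keeps to $n$ equivalence queries, as well as TTT and $L^\#$. The checks have length $O(n)$. For $\log n\le k\le n$, the $kn^2$ term in the bounds of [Fro19] is therefore optimal even for targets with an ADS.

# 7 Summary and Future Work

## 7.1 Summary

| Target and prior knowledge | Equivalence queries | Resets |
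|---|---|---|
| Arbitrary (known bound) | $n$ | $O(kn^2+n\log m)$ |
| Has an ADS, $\log n\le k\le n$ | $\le kn/16$ | $\Omega(kn^2)$ |
| Convergence-free, $N$ given | none | at most $kt$; $(k-1)t$ necessary |
| Arbitrary, $N$ and resolving $W$ given | none | polynomial |
| Strongly connected, $N$ and resolving $W$ given | none | none (error $\eta$) |

An ADS that merely exists may be too hard to find to be of use. If no input destroys the information needed to tell states apart, an ADS can be executed before any model is known, and each transition is identified once.

## 7.2 Future Work

Convergence-freeness is a real restriction, which systems with a common error state typically violate. Theorem 4 applies to them but gives no near-linear reset bound. It is open whether such a bound holds when converging pairs are separated within a constant number of steps.

The only randomness in Theorem 3 is the choice of a log entry. Removing it would make the tree of Theorem 2 efficiently computable. It also remains to close the logarithmic gap in Theorem 6 for fixed alphabets, and to reduce the number of symbol queries to a practical level.
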